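# Monotone Reconfiguration of Line-Separable Packings with Repeated Robot Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monotone Sliding Reconfiguration (MSR), robots slide to their targets one at a time, and each robot moves only once. Geft, Halperin and Nakar proved that MSR is NP-hard for labeled, nearly identical squares, even in the obstacle-free plane with a line separating the starts from the targets. We study this obstacle-free, line-separable setting when robots come in *types* and may use any target of their own type.

We prove that a solution always exists, and can be found in expected polynomial time, once every type has a sufficiently large *constant* number of robots. The packings may be arbitrarily deep, and the number of types may be linear in the number $n$ of robots. The result holds for axis-parallel rectangles with sides in $[1,R]$, which may touch, and for unit discs with centers at least $2+\varepsilon$ apart. The constant depends only on $R$ or $\varepsilon$. For touching discs we show that no constant suffices.

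For the same two families, any instance with $k$ types can be solved in $n+O(k)$ moves. If an aisle as wide as the robot size bound separates the configurations, MSR is fixed-parameter tractable in $k$. Finally, any permutation between two separated, fully packed grid blocks can be realized monotonically up to disjoint swaps of adjacent targets. Whether these swaps can be avoided remains open.

## 1 Introduction

A collection of robots (or objects) in the plane has to be slid from a start configuration to a target configuration, one robot at a time and without collisions. The most economical plans are *monotone*: every robot goes straight to its final position in a single move. Finding such a plan is the *Monotone Sliding Reconfiguration (MSR)* problem [7].

Dense packings make MSR difficult. The start configuration must be dismantled from the outside in, the target configuration must be built from the inside out, and one order has to serve both. Guarantees of a solution for distinguishable robots therefore usually restrict the geometry. We restrict the labels instead, asking only that no kind of robot be very rare. This is natural in storage, where a product is stocked in many identical copies.

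**Background and related work.** In a well-formed environment [4] every robot has a path that avoids all other starts and targets, so any order works. Geft, Halperin and Nakar [7] relax this to configurations spannable by forests of full binary trees. This allows tight groups, but for unit discs it forces depth at most 9. They also prove that labeled MSR is NP-hard for squares of side $1$ and $1+\varepsilon$ in the obstacle-free, line-separable setting. They ask whether every permutation between two separated, fully packed square blocks of the grid is solvable. Further hardness results for squares appear in [10].

At the other extreme, unlabeled pebbles on a connected graph can always be moved monotonically [3], and a sweep does the same for unlabeled line-separable discs (cf. [2]). Typed, or colored, robots [14] lie between the two extremes. Bousquet et al. [5] study single-move routing on graphs with general compatibility constraints. In that regime very few types can already cause hardness: Geft [6] shows that two colors do so for stacks. We know of no earlier guarantee of a monotone solution for arbitrary planar packings with linearly many types.

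### Contribution

All our results concern translating robots in the obstacle-free plane, with line-separable configurations.

**Negative results.** We give an infeasible instance with 17 labeled squares. We also show that for every $m$ there is an infeasible instance of touching unit discs in which every type has $m$ robots (Theorem 1).

**Positive results.** Consider axis-parallel rectangles with sides in $[1,R]$, or unit discs with centers at least $2+\varepsilon$ apart. All constants below depend only on $R$ or $\varepsilon$.

- There is a constant $m$ such that every instance with at least $m$ robots of each type has a monotone solution. It can be found in expected polynomial time (Theorem 3). This is our main result.
- Every instance with $k$ types can be solved in $n+O(k)$ moves. The order of the excess is optimal for rectangles with $R\ge4$ (Theorem 4).
- If an empty vertical strip of width $R$ (width 2 for discs) separates the configurations, monotone solvability can be decided in time $f(k)\,n^{O(1)}$ (Theorem 5).

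Thus the geometric setting that is NP-hard in [7] has no negative instances once each label is repeated a constant number of times. For discs the frontier is sharp: any fixed positive gap gives such a guarantee, and gap zero does not. Our constants are very large. For grid-aligned unit squares we obtain small explicit bounds by a different argument (Theorem 6).

The main proof digs random corridors that cut each configuration into bounded patches, and gives each patch a random delay. Each type is then released from the start side at almost the rate at which the target side needs it. Robots that can wait without blocking anything absorb the difference. Cutting by locally random radii is borrowed from metric decompositions [9]. Combining random delays with the Local Lemma is due to Leighton, Maggs and Rao [11]. Removing objects in order along a direction is classical [8].

**Notation and terminology.** A *configuration* is a finite set of interior-disjoint convex robots, each with a *center* in its interior. Contact is not a collision. An instance has a start configuration $S$ and a target configuration $T$, each of size $n$, divided into $k$ *types*. Each type has equally many starts and targets, all translates of one another. An instance is *labeled* if $k=n$. It is *line separable* if $S$ lies to the left and $T$ to the right of some vertical line.

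A *move* translates one robot along a collision-free path. A *monotone solution* fills every target with a robot of its type in $n$ moves. We write $\mathrm{Rect}(R)$ and $\mathrm{Disc}(\varepsilon)$ for the two classes of configurations above. Disc separation is Euclidean. In Section 3, in the appendix and in the grid setting, distances are $\ell_\infty$ distances unless we say otherwise. Running times refer to the real RAM.

## 2 Negative results

**Theorem 1.** *The following line-separable instances without a monotone solution exist:*

*(i) a labeled instance with 17 axis-parallel squares of sides 1 and 4;*

*(ii) for every $m\ge1$, an instance of unit discs with exactly $m$ robots of each type.*

*Proof of (i).* Take a $4\times4$ square $v$ and unit squares $w_{ij}$ for $1\le i,j\le4$. In $S$, side $i$ of $v$ is lined by $w_{i1},\dots,w_{i4}$. In $T$, side $j$ is lined by $w_{1j},\dots,w_{4j}$. If each side touches one of its unit squares, $v$ cannot move at all. So when $v$ moves, some side $i$ of its start has been fully vacated and some side $j$ of its target is still fully empty. Then $w_{ij}$ has both moved and not moved. ∎

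*Proof of (ii).* Put $g=44m$ and $\ell=2mg^2$. Place $\ell$ centers, with consecutive ones at Euclidean distance 2, along the bottom of a circle so large that they all lie in $1\le y\le1.1$. Add their mirror images in the $x$-axis. We view the result as a ladder graph with two rows and $\ell$ columns. Both $S$ and $T$ are translates of this ladder, so $n=2\ell$.

A center outside the two end columns lies inside the triangle formed by its three neighbors. All sides of this triangle are shorter than 4, so the center cannot cross them while the three neighbors are present. Hence such a disc leaves only after one of its neighbors has left.

Divide each ladder into $g^2$ *blocks* of $2m$ consecutive columns, indexed by $(a,b)\in[g]^2$. The blocks appear in lexicographic order of $(a,b)$ in $S$ and of $(b,a)$ in $T$. Each block has four types of its own, indexed by $(i,j)\in\{1,2\}^2$. Type $(i,j)$ has $m$ starts in row $i$ and $m$ targets in row $j$ of that block.

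Suppose there is a monotone solution. Call the last column of $S$ to lose its first disc the *gap*. Just before this happens, every other column has a vacated position. Tracing back through earlier-vacated neighbors gives a path from each end of the ladder to the column next to the gap, with increasing departure times. One of the two paths may be empty. Neither path turns back, since only two edges join consecutive columns.

Call the union of these paths the *spine* of $S$. It has one disc in every column except the gap, and a second disc in some number $s$ of *switch* columns. Reversing time gives a spine of $T$ with $s'$ switches. Call a robot *shared* if its start and its target both lie on spines. The number of shared robots is at least
$$(\ell-1+s)+(\ell-1+s')-2\ell=s+s'-2.$$

Fix one path of each spine, and list the robots shared by these two paths in order of motion. Their index $a$ is monotone because of $S$, and their index $b$ is monotone because of $T$. So they come from fewer than $2g$ blocks. Altogether, fewer than $8g$ blocks contain shared robots, and therefore $s+s'<32mg+2$.

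In a block with no switch or gap in either ladder, the spines cover a whole row $i$ of $S$ and a whole row $j$ of $T$. The robots of type $(i,j)$ are then shared. Thus
$$g^2<(32mg+2)+2+8g\le44mg=g^2,$$
a contradiction. ∎

## 3 A monotone solution for diggable configurations

The *side* of $S$ is a fixed closed half-plane with vertical boundary that contains $S$ and no interior point of a target. The side of $T$ is defined symmetrically. When treating one configuration $C$, we normalize its side to $x\le0$.

Fix a circle $\Gamma$ far outside both configurations. An *exit* of a robot is a motion within its side that brings its center to $\Gamma$. An *extraction order* of $C$ is an order in which every robot has an exit avoiding all later robots.

Removing a robot never destroys an exit. So an extraction order restricts to an extraction order of any subset, and extraction orders can be sought greedily.

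**Lemma 1.** *Let $s_1,\dots,s_n$ and $t_n,\dots,t_1$ be extraction orders of $S$ and $T$, where $s_i$ and $t_i$ have the same type. Then the moves $s_i\to t_i$ form a monotone solution.*

*Proof.* Follow the exit of $s_i$, then $\Gamma$, then the exit of $t_i$ backwards. ∎

We now state the geometric assumption, which we verify in Section 4.

**Definition 1.** Consider a class of configurations closed under subsets, translations and reflection in a vertical line. It is *diggable* if there are positive integers $R$, $1/\eta$ and $\rho\ge5R$ such that, with $\Lambda=\rho+2R$, every configuration satisfies:

- **(D1)** Each robot lies in the axis-parallel square of side $R$ about its center. Distinct centers are at distance at least 1.
- **(D2)** If a robot translated straight up (down) would collide with another, then the other's center is higher (lower) than its own initial center by at least $\eta$.
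- **(D3)** Suppose a point $p$ has Euclidean distance exactly $\rho$ from the union of the robots. Then some robot with center within $\Lambda$ of $p$ can slide without collision until it is centered at $p$. Its center stays in the bounding box of its initial center and $p$.

We allow some types to be declared *rare*, and call the others *common*. Extraction orders of $S$ and $T$ are *compatible* if the rare starts, in order, have the same types as the rare targets in reverse order.

**Theorem 2.** *For every diggable class there is a nondecreasing, polynomially bounded function $m(u)$ with the following property. Consider a line-separable instance from the class with $u$ rare robots in total and at least $m(u)$ robots of each common type. If $S$ and $T$ have compatible extraction orders, then the instance has a monotone solution.*

### 3.1 Corridors and rows

A *network* is a locally finite union of segments in $x\le-R$ whose connected components are all unbounded.

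**Lemma 2.** *For every network $\mathcal N$ there is a set $K\subseteq C$ that can be extracted, one robot at a time, while $C\setminus K$ stays in place. It contains every robot with center within $2R$ of $\mathcal N$, and only robots with center within $\Lambda$ of $\mathcal N$.*

*Proof.* As long as possible, remove a robot that has a collision-free exit and whose center is within $\Lambda$ of $\mathcal N$. Suppose a remaining center is within $2R$ of some $p_0\in\mathcal N$. Then the Euclidean distance from $p_0$ to the remaining robots is less than $\rho$.

Walk along $\mathcal N$ from far outside $\Gamma$ towards $p_0$, and stop at the first point $p$ where this distance equals $\rho$. By (D3), a robot with center within $\Lambda$ of $p$ can slide to $p$. It stays in its side, because $p$ lies in $x\le-R$. It can then retrace the walk, along which the clearance is at least $\rho>R$. So it could have been removed, a contradiction. ∎

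Put $\Delta=2\Lambda+4$ and $\kappa=\Delta/\eta\ge18$. For $0\le i<\kappa$, let $D_i$ consist of the robots whose center has height in $[i\eta,(i+1)\eta)+\Delta\mathbb Z$. These sets partition $C$.

**Lemma 3.** *For each $i$ there is an order of $C\setminus D_i$ which, followed by any order of $D_i$, is an extraction order of $C$.*

*Proof.* Apply Lemma 2 to the horizontal half-lines $x\le-R$ at heights $i\eta+\Delta/2+\Delta\mathbb Z$. Since $\Delta/2-\eta>\Lambda$, no robot of $D_i$ is removed. Every remaining center is more than $2R$ above or below each of these heights. So a robot centered at one of them can leave to the left.

Between two consecutive half-lines, the centers of $D_i$ occupy a band of heights $[y_0,y_0+\eta)$. Take the robots above the band from top to bottom, and move each one up to the height of the upper half-line and then left. Treat the robots below the band symmetrically. By (D2) there are no collisions.

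Finally, a robot of $D_i$ moving up can only hit robots of height at least $y_0+\eta$. Those below the upper half-line are gone, so it can leave whichever members of $D_i$ remain. ∎

For each $i$ fix such an extraction order $\prec_i$, with $D_i$ last.

### 3.2 Cutting a configuration into independent patches

Given $u$, set
$$\gamma=\frac1{5\kappa},\quad \delta=\frac{\gamma}{4\kappa},\quad M=8000\Lambda\kappa^2(u+1),\quad q=144M^2,\quad L=\frac{4q}{\delta},\quad J=(1-\gamma)L.$$
The numbers $L$, $J$ and $\gamma L$ are integers, and $\gamma L\ge q$.

The *sites* are the points $(-4Ma,4Mb)$ with integers $a\ge1$ and $b$. Each site $z$ receives a radius $r_z\in\{5M,\dots,6M-1\}$. Let $B_z$ be the open square of radius $r_z$ about $z$, and call its boundary a *frame*.

Every center lies in some $B_z$. Assign each robot to the lexicographically first such site. The robots assigned to one site form a *patch*. By (D1), a patch has at most $q$ robots.

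Let $\mathcal N$ be the part of the union of the frames that lies in $x\le-R$. Frames with $a\ge2$ lie entirely in this half-plane. A frame with $a=1$ has its right side in $x\ge M$, and its remaining part is connected. Horizontally adjacent frames intersect, since their squares overlap and neither contains the other. So $\mathcal N$ is a network. Let $K$ be the set given by Lemma 2.

**Lemma 4.** *Suppose an order of $C$ begins with $K$, ordered as in Lemma 2. Suppose also that, for each patch $P$, it restricts to an extraction order of $P\setminus K$ considered alone. Then it is an extraction order of $C$.*

*Proof.* First note that a point $p$ in $x<0$ within $R$ of a frame is also within $R$ of $\mathcal N$. Indeed, a nearby frame point outside $\mathcal N$ lies on a horizontal side, and the point of that side with $x=-R$ is within $R$ of $p$.

Let $v\notin K$, and follow the exit that $v$ has within its own patch. Stop if its center comes within $R$ of $\mathcal N$. Until then the center is at least $R$ from every frame. A robot it collided with would have its center at distance less than $R$. That center would be joined to the initial center of $v$ by a curve meeting no frame, so the robot would belong to the patch of $v$. The exit avoids all such robots that remain.

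If $v$ stops, move it straight to a nearest point of $\mathcal N$ and then along $\mathcal N$ to $\Gamma$. This motion stays in the side. It is collision-free because all remaining centers are more than $2R$ from $\mathcal N$. ∎

### 3.3 A balanced schedule

Let $U\subseteq C$ be a set of $u$ robots. A *schedule* chooses three values for every site $z$:

- a radius $r_z$ whose frame is more than $\Lambda$ from all centers of $U$;
- an index $i_z\in\{0,\dots,\kappa-1\}$;
- a delay $\sigma_z\in\{-\gamma L,\dots,J-1\}$.

If $v$ is the $r$-th robot of the patch of $z$ under $\prec_{i_z}$, its *time* is $\tau(v)=\sigma_z+r$. Call $v$ *optional* if $v\in D_{i_z}$, and *mandatory* otherwise. Within a patch all times are distinct, and the optional robots have the largest ones.

The *core* consists of the robots outside $K$ whose patch meets $U$. It contains $U$ and has at most $qu$ robots. We divide the other robots as follows.

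- The *head* is $K$, in the order of Lemma 2, followed by the remaining mandatory robots with $\tau\le0$ in order of time.
- The *reserve* consists of the remaining optional robots with $\tau\le0$.
- *Round* $j$, for $1\le j\le J$, consists of the remaining robots with $\tau=j$.
- The *tail* consists of the remaining robots with $\tau>J$, in order of time.

**Lemma 5.** *There is a nondecreasing function $m(u)$, bounded by a polynomial in $u$, $\Lambda$ and $\kappa$, such that some schedule satisfies the following for every type with $N\ge m(u)$ robots. Only robots of that type are counted.*

- ***(B1)*** *Each round has at least $(1-\delta)N/L$ robots, of which at most $(1-1/\kappa+\delta)N/L$ are mandatory.*
- ***(B2)*** *The head has between $3\gamma N/4$ and $2\gamma N$ robots.*
- ***(B3)*** *The tail and the core together have at most $\delta N$ robots. The reserve has at least $\delta N$.*

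*If exits can be tested in polynomial time, such a schedule can be found in expected polynomial time.*

The proof makes all choices at random and applies the Local Lemma; see Appendix A.

### 3.4 Merging two schedules

*Proof of Theorem 2.* Apply Lemma 5 to $S$ and to $T$, taking $U$ to be the rare starts and the rare targets, respectively. Pair round $j$ of $S$ with round $J+1-j$ of $T$.

Fix a common type with $N$ robots. Let $h,h'$ count its members in the heads of $S$ and $T$. Let $t,t'$ count its members in tail and core together. For the $j$-th pair of rounds, let $a_j$ be the larger of its two mandatory counts and $b_j$ the smaller of its two total counts. By (B1), $a_j\le b_j$. Using (B1)–(B3), $1/\kappa=5\gamma$ and $3\delta\le\gamma$, we get
$$\sum_j a_j\le(1-5\gamma+\delta)N\le(1-4\gamma-2\delta)N\le N-h-h'-t-t',$$
$$N-h-h'-t-t'\le(1-\tfrac32\gamma)N\le(1-\gamma)(1-\delta)N\le\sum_j b_j.$$
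So there are integers $n_j\in[a_j,b_j]$ with sum $N-h-h'-t-t'$.

In each round of the $j$-th pair select $n_j$ members of the type, including all its mandatory ones. By (B3) we can also select $t'$ reserve starts and $t$ reserve targets. Call the unselected members of the rounds and reserves *leftovers*. They are all optional. By the choice of the $n_j$, there are exactly $h'$ leftover starts and $h$ leftover targets.

Do this for every common type. Then move the robots in six phases, always to targets of their own type.

1. Move the head of $S$, in order, to the leftover targets.
2. Fill the tail of $T$, in reverse order, from selected reserve starts.
3. Restrict the compatible orders to the two cores. Empty the core of $S$ in its order and fill the core of $T$ in the reverse of its order, interleaved so that each rare start moves to the corresponding rare target. Common core starts go to selected reserve targets. Common core targets are filled from selected reserve starts.
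4. For $j=1,\dots,J$, move the selected starts of round $j$ to the selected targets of round $J+1-j$.
5. Move the tail of $S$, in order, to selected reserve targets.
6. Fill the head of $T$, in reverse order, from the leftover starts.

The counts above show that every start and every target is used exactly once.

The resulting order of $S$ begins with $K$. On a core patch it is a restriction of an extraction order. On any other patch, the mandatory robots outside $K$ leave in order of time, and every optional robot outside $K$ leaves after them. By Lemma 3 this too is an extraction order of the patch without $K$. Lemma 4 now shows that we have an extraction order of $S$.

Reading the phases backwards gives the same conclusion for $T$. Lemma 1 completes the proof. ∎

## 4 Application in geometric settings

### 4.1 Rectangles and discs

**Lemma 6.** *$\mathrm{Rect}(R)$ and $\mathrm{Disc}(\varepsilon)$ are diggable, with $\Lambda$ and $\kappa$ polynomial in $R$ and $1/\varepsilon$, respectively.*

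*Proof for rectangles.* Assume that $R$ is an integer, and take $\eta=1$ and $\rho=5R^2$. Two interior-disjoint rectangles are separated in one coordinate, and their centers differ by at least 1 in that coordinate. This gives (D1) and (D2).

For (D3), let $p$ be the origin and let $(a,b)$ be a closest point of the union, lying on a rectangle $v$. By symmetry assume $a\ge b\ge0$, so $a\ge\rho/\sqrt2>3R^2$. The left side of $v$ is $\{a\}\times[y_0,y_1]$. Either $y_0=b>0$, or $b=0\in[y_0,y_1]$.

The box $\Sigma=[-R,R]\times[-b-R,b+R]$ meets no rectangle, because $R^2+(b+R)^2<a^2+b^2$. Let $F=[0,a]\times[y_0,y_1]$. If no rectangle meets the interior of $F$, slide $v$ left until its center has $x=0$, and then vertically within $\Sigma$ to $p$.

Otherwise, among the rectangles meeting the interior of $F$, let $w$ have the lowest bottom side, at height $b'$. Its vertical range overlaps that of $v$, so $w$ lies in $x\le a$.

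If $b\le R$, then $w$ has a point with $0\le x\le a-1$ and $|y|\le2R$. This is impossible, because $(a-1)^2+4R^2<a^2\le\rho^2$. So $y_0=b>R$.

The box $[0,a]\times[0,b]$ lies in the disc of radius $\rho$, so its interior is empty and $b\le b'<b+R$. By the choice of $w$, the interior of $[0,a]\times[0,b']$ is empty as well. Since $w$ misses $\Sigma$, its horizontal range lies in $[0,a]$. Slide $w$ down by its own height into this empty box, then left until its center has $x=0$, and then within $\Sigma$ to $p$.

In both cases the center starts within $\rho+2R$ of $p$ and approaches $p$ monotonically in each coordinate. ∎

*Proof for discs.* Decrease $\varepsilon$ so that $1/\varepsilon$ is an integer. Take $R=2$, $\eta=\varepsilon$ and $\rho=20/\varepsilon$. Property (D1) is clear. A disc hit during a vertical translation has horizontal offset less than 2. Its vertical offset therefore exceeds $\sqrt{(2+\varepsilon)^2-4}>\varepsilon$, which gives (D2).

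For (D3), use coordinates in which $p=0$ and a nearest center is $(r,0)$, where $r=\rho+1$. Move that disc straight to $p$. A disc that it hit would have a center $(a,b)$ with $0<a<r$, $|b|<2$ and $a^2+b^2\ge r^2$. Then $r-a\le b^2/r<\varepsilon$. The two centers would be less than $2+\varepsilon$ apart, a contradiction. ∎

For both classes, exits and paths can be computed in polynomial time from the arrangement of the Minkowski sums of the moving robot with the others.

**Theorem 3.** *For $\mathrm{Rect}(R)$ and for $\mathrm{Disc}(\varepsilon)$ there is a constant $m$, polynomial in $R$ or $1/\varepsilon$, with the following property. Every line-separable instance in the obstacle-free plane with at least $m$ robots of each type has a monotone solution. The solution can be found in expected polynomial time.*

*Proof.* Take $m=m(0)$ and declare no type rare. Extraction orders exist by Lemma 3, and any two are compatible. Apply Lemma 6 and Theorem 2, whose proof is constructive. ∎

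### 4.2 The number of moves for $k$ types

A robot may be *parked* at one of many well-spaced positions outside $\Gamma$ and fetched later. This costs one extra move.

**Theorem 4.** *Fix $\mathrm{Rect}(R)$ or $\mathrm{Disc}(\varepsilon)$. Every line-separable instance in the obstacle-free plane with $k$ types can be solved in $n+O(k)$ moves, in expected polynomial time. In $\mathrm{Rect}(4)$, for all $n\ge k$, some such instance needs at least $n+\lfloor(k-1)/17\rfloor$ moves.*

*Proof.* Call a type *small* if it has fewer than $m(0)$ robots. Apply Lemma 5 with $U=\emptyset$, and form the six phases for the other types only. Call a patch *special* if it contains a member of a small type.

Modify the plan as follows. Extract all of $K$ in its order. Immediately afterwards, extract the rest of every special patch of $S$ in order of time. Make the time-reversed modification for $T$. By Lemma 4 we have extraction orders on both sides.

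Within the six phases we have only advanced departures and postponed arrivals. Also, all robots of small types leave before any target of a small type is filled, so we may pair them arbitrarily within types. Hence no robot has to arrive before it leaves. Park every robot whose departure and arrival are not simultaneous. Such a robot has its start or its target in a special patch, so there are at most $2q\,m(0)\,k$ of them.

For the lower bound, stack $\lfloor(k-1)/17\rfloor$ separately labeled copies of the instance in Theorem 1(i). Add unit squares of the remaining types to reach $n$ robots. Every robot must move, and each copy needs an extra move. ∎

### 4.3 Efficiently deciding whether a solution exists

**Theorem 5.** *Fix $\mathrm{Rect}(R)$, or $\mathrm{Disc}(\varepsilon)$ with $R=2$. Consider obstacle-free instances with $k$ types in which an empty vertical strip of width $R$ separates $S$ from $T$. The existence of a monotone solution can be decided in time $f(k)\,n^{O(1)}$, for a computable function $f$.*

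*Proof.* Let the type sizes be $N_1\le\dots\le N_k$, and put $u_i=N_1+\dots+N_i$. Take the least $i\ge0$ such that $i=k$ or $N_{i+1}\ge m(u_i)$, and declare the first $i$ types rare. For $j<i$ we have $u_{j+1}<u_j+m(u_j)$. So $u=u_i$ is bounded by a computable function of $k$.

Include the strip in both sides. In any monotone solution, each robot at some moment lies within the strip, and from there it could leave vertically. So a solution yields compatible extraction orders. The converse is Theorem 2.

To test for compatible orders, enumerate the at most $(u!)^2$ pairs of orders of the rare starts and rare targets with matching types. Check greedily whether each order extends to an extraction order: remove common robots as long as possible, then the next rare robot, and repeat. ∎

### 4.4 A restricted case with small constants

For grid-aligned unit squares we use a theorem of Alishahi and Meunier [1, Theorem 1]. *If the vertices of a path are partitioned into nonempty sets $V_1,\dots,V_k$, then there are two disjoint independent sets that together cover all but one vertex of each $V_j$, and each of them contains at least $|V_j|/2-1$ vertices of each $V_j$.*

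**Theorem 6.** *Consider line-separable instances of grid-aligned unit squares in the obstacle-free plane.*

*(i) Every instance with $k$ types can be solved in at most $n+k$ moves.*

*(ii) Suppose the instance is labeled and $T$ is a full $\ell\times\ell$ block. Then it has a monotone solution after the labels of some disjoint pairs of vertically adjacent targets are swapped.*

*Proof.* Call cells $(x-1,y)$ and $(x,y-1)$ *linked*. Links form disjoint paths along antidiagonals, which we may concatenate into one path.

Suppose $A\subseteq S$ contains no linked pair. Then every cell has its left or its lower neighbor outside $A$. Following such neighbors gives an exit along which $x+y$ decreases. So $S\setminus A$ in increasing order of $x+y$, followed by $A$ in any order, is an extraction order. The mirror statement holds for $T$.

(i) Partition $S$ by type, and let $A$ be the larger of the two independent sets. It has at least $(n-k)/2$ members and contains at most half of each type. Choose $A'\subseteq T$ in the same way.

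Extract $S\setminus A$. Send each robot to an empty target of its type in $A'$ if there is one, and park it otherwise. This fills $A'$ and parks $n-|A|-|A'|\le k$ robots. Then fill $T\setminus A'$ in reverse extraction order, using $A$ and the parked robots.

(ii) Set aside the top row of $T$ if $\ell\equiv1\pmod 3$, and both the top and bottom rows if $\ell\equiv2\pmod 3$. Split the other rows into bands of three, and each band into vertical triples. Apply the theorem of [1] to the starts of these triples. It gives a set $A$ with no linked pair that contains exactly one robot of each triple.

Whenever that robot's target is not the middle cell of its triple, swap the label of that target with the label of the middle cell. The targets of $A$ are now exactly the middle rows.

Move $S\setminus A$ first. Each of its targets is accessible from outside or through an empty middle row. Then use $A$ to fill each middle row from left to right, entering from the right. ∎

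## 5 Conclusion

In the obstacle-free, line-separable setting, a constant number of copies per type guarantees a monotone solution, however deep the packings are. This holds for axis-parallel rectangles of comparable side lengths and for unit discs with a fixed positive gap. It fails for touching discs.

**Future work and open problems.** We have not settled the question of [7] for two packed blocks with all labels distinct. Theorem 3 answers it when every label is repeated often enough, and Theorem 6(ii) answers it up to adjacent swaps. Our value of $m$ is far too large for practical use, and for grid-aligned unit squares the true value may be 1. It would also be useful to remove the strip from Theorem 5 and to determine which other shapes are diggable.

## A Missing proofs

*Proof of Lemma 5.* Choose all $r_z$, $i_z$ and $\sigma_z$ independently and uniformly among their permitted values.

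**Probabilities.** A given point is within $\Lambda$ of the frame of $z$ for at most $2\Lambda+1$ radii. So at least $M/2$ radii are permitted at each site.

Call a robot *marginal* if its center is within $\Lambda$ of a frame. Every robot of $K$ is marginal. Only the at most 16 sites within $7M$ of a robot can make it marginal. So this happens with probability at most $32(2\Lambda+1)/M\le\delta/4$.

Given all radii, a robot is optional with probability exactly $1/\kappa$. Given all radii and indices, its rank in its patch is a fixed number in $[1,q]$, and $q/L=\delta/4$. Under this conditioning,
$$\Pr[\tau=j]=\frac1L\ \ (1\le j\le J),\qquad \gamma-\frac\delta4\le\Pr[\tau\le0]\le\gamma,\qquad \Pr[\tau>J]\le\frac\delta4.$$

For a type with $N$ robots, consider the following $2J+4\le2L$ counts.

| Robots counted | Expectation | Quantity it bounds |
|---|---|---|
| non-marginal, $\tau=j$ | $\ge(1-\delta/4)N/L$ | round $j$, from below |
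| mandatory, $\tau=j$ | $=(1-1/\kappa)N/L$ | mandatory part of round $j$, from above |
| mandatory, $\tau\le0$ | $\ge(1-1/\kappa)(\gamma-\delta/4)N$ | head, from below |
| marginal or $\tau\le0$ | $\le(\gamma+\delta/4)N$ | head, from above |
| non-marginal, optional, $\tau\le0$ | $\ge(1-\delta/4)(\gamma-\delta/4)N/\kappa\ge3\delta N$ | reserve, from below |
| $\tau>J$ | $\le\delta N/4$ | tail, from above |

The bounds from below hold after subtracting the size of the core, which is at most $qu$.

Put $E=\delta N/(4L)$. Suppose that $qu\le E$ and that every count is within $E$ of its expectation. Then (B1)–(B3) follow from the table, using $\kappa\ge18$ and $\delta=\gamma/(4\kappa)$. Call the type *bad* if some count deviates from its expectation by more than $E$.

**Concentration.** A robot's patch lies within $12M$ of it. So its contribution to the counts depends only on the sites within $18M$, of which there are at most 100. By (D1), each site influences at most $(36M+1)^2\le10q$ robots. If site $z$ influences $c_z$ robots of the type, then $\sum_zc_z^2\le1000qN$.

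McDiarmid's inequality [12] bounds the probability of a deviation larger than $E$ by $2\exp(-2E^2/\sum_zc_z^2)$. So the type is bad with probability at most
$$4Le^{-\beta N},\qquad\text{where }\beta=\frac{\delta^2}{8000qL^2}.$$
This event shares variables with the bad events of at most $1000qN$ other types.

**All types at once.** We use the following case of the theorem of Moser and Tardos [13]. Consider finitely many events determined by independent variables, and let $\xi\in(0,1)$. Suppose each event that shares variables with $d$ others has probability at most $\xi(1-\xi)^d$. Then all the events can be avoided, and resampling achieves this with at most $\xi/(1-\xi)$ expected resamplings per event.

Take $\xi=\beta/(4000q)$, so that $(1-\xi)^{1000qN}\ge e^{-\beta N/2}$. Both the hypothesis of [13] and the inequality $qu\le E$ hold whenever
$$N\ge m(u):=\left\lceil\max\left\{\frac{4Lqu}{\delta},\ \frac2\beta\ln\frac{4L}{\xi}\right\}\right\rceil .$$
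This function is nondecreasing and is bounded by a polynomial in $u$, $\Lambda$ and $\kappa$.

At most $100n$ sites influence any robot, and the values at all other sites may be fixed arbitrarily. The set $K$ and the orders $\prec_i$ are computed greedily. Hence the expected running time is polynomial. ∎
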